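# Gamma scaling of a broken power law: A short proof of the self-decomposability, tail and jump-activity properties of the NGGP process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayed, Lee and Caron introduced the normal generalised gamma-Pareto (NGGP) Lévy process. They showed that its tail exponent and jump activity can be tuned separately, and that its increments can be simulated exactly and are self-decomposable in the infinite-activity regime. We deduce all of this from one identity: the underlying Lévy intensity is a broken power law whose jumps are multiplied by independent gamma variables. Self-decomposability becomes a one-line inequality, with no case distinction and no differentiation. The asymptotic properties follow without the theory of regular variation.

## 1 Introduction

Two numbers summarise the large and the small jumps of a pure-jump Lévy process. The first is the power-law exponent of the tails of its increments. The second is its Blumenthal-Getoor (BG) index, the infimum of the $r>0$ such that $\sum_i|J_i|^r<\infty$, where the $J_i$ are the jumps in a unit time interval. For use in Ornstein-Uhlenbeck models, one also wants the increments to be self-decomposable. A random variable $W$ is *self-decomposable* if, for each $a\in(0,1)$, we have $W\overset{d}{=}aW+R$ for some $R$ independent of $W$.

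Building on Ayed et al. (2019), Ayed et al. (2024) proposed a process in which the two numbers are free parameters. Fix $\eta,c,\tau>0$ and $\sigma\in(-\infty,1)$. The generalised gamma-Pareto (GGP) process $Z$ is the driftless subordinator with Lévy intensity
$$
\rho(w)=\frac{\eta\,w^{-1-\tau}}{c^\tau\Gamma(1-\sigma)}\Big[\gamma(\tau-\sigma+1,cw)+(cw)^{\tau-\sigma}e^{-cw}\Big],\qquad w>0,\tag{1}
$$
where $\gamma(s,x)=\int_0^x v^{s-1}e^{-v}dv$. The NGGP process is $X_t=B_{Z_t}$, where $B$ is an independent standard Brownian motion.

Their main result is the following list of properties. The "if" part of (i) for $Z_t$ is their Proposition 1, and we have added the converse.

**Theorem 1.** *Set $\alpha=\max(0,\sigma)$ and*
$$
C=\frac{\eta\,\Gamma(\tau-\sigma+1)}{\tau c^\tau\Gamma(1-\sigma)},\qquad m_r=\frac{2^r\Gamma(r+1/2)}{\sqrt\pi}.
$$
*For every $t>0$:*

- *(i) $Z_t$ and $X_t$ are self-decomposable if and only if $\sigma\ge0$.*
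- *(ii) $Z_t$ and $X_t$ can be simulated exactly, by (8) and (12) below.*
- *(iii) If $Z^\circ,X^\circ$ denote the processes with $\eta=c=1$, then $Z\overset d=(Z^\circ_{\eta s}/c)_{s\geq 0}$ and $X\overset d=(X^\circ_{\eta s}/\sqrt c)_{s\ge0}$.*
- *(iv) $Z$ and $X$ have finite activity if and only if $\sigma<0$. Their BG indices are $\alpha$ and $2\alpha$. The process $X$ has bounded variation if and only if $\sigma<1/2$.*
- *(v) As $x\to\infty$, $\Pr(Z_t>x)\sim tCx^{-\tau}$ and $\Pr(|X_t|>x)\sim tCm_\tau x^{-2\tau}$. The variance of $X_t$ is finite if and only if $\tau>1$.*

The constant $Cm_\tau$ is half of the one printed by Ayed et al.; this correction is explained in Section 2.5.

In this paper we derive the theorem from a single observation. Let $G\sim\mathrm{Gamma}(1-\sigma,c)$. Then
$$
w\rho(w)=\eta\,\mathbb E[b(w/G)],\qquad\text{where}\quad b(u)=\begin{cases}u^{-\sigma},&0<u\le1,\\ u^{-\tau},&u>1.\end{cases}\tag{2}
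$$
Each property of the process reflects a visible feature of the broken power law $b$. Its monotonicity for $\sigma\ge0$ gives self-decomposability, its two pieces give the sampler, and its two exponents give the BG index and the tails.

Section 2.1 recalls the generalised gamma subordinator. Sections 2.2 and 2.3 prove Theorem 1 for $Z$ and for $X$. Section 2.4 treats a larger family of subordinators, and Section 2.5 compares the argument with earlier work.

**Notations and standard facts.** $\mathrm{Gamma}(s,c)$ has shape $s$ and rate $c$, and $\mathrm{Pareto}(\tau,1)$ has density $\tau u^{-1-\tau}$ on $(1,\infty)$. The variables $\epsilon,\epsilon'$ are standard normal, independent of each other and of everything else. Thus $\mathbb E|\epsilon|^{2r}=m_r$.

We use Campbell's theorem (Kingman, 1993, Section 3.2). Let $S$ be the sum of a function $f\ge0$ over a Poisson process with mean measure $\mu$. Then $S$ is almost surely finite if $\int\min(1,f)d\mu<\infty$, and almost surely infinite otherwise. Moreover $\mathbb E S=\int fd\mu$, and $\mathbb Ee^{\vartheta S}=\exp\int(e^{\vartheta f}-1)d\mu$ for each real $\vartheta$ for which the integral converges.

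A function $\lambda\geq 0$ on $(0,\infty)$ with $\int\min(1,w)\lambda(w)dw<\infty$ is the Lévy intensity of a driftless subordinator. Its value at time $t$ is the sum of the points of a Poisson process with intensity $t\lambda$. Intensities add when independent subordinators are added.

## 2 The NGGP process

### 2.1 Generalised gamma subordinator

Write $\mathrm{GG}(\kappa,\sigma,c)$ for the law at time one of the driftless subordinator with intensity $\kappa w^{-1-\sigma}e^{-cw}/\Gamma(1-\sigma)$ (Brix, 1999). We need it only for (ii), and it has classical exact samplers.

- For $\sigma<0$, it is the sum of a $\mathrm{Poisson}(\kappa c^\sigma/|\sigma|)$ number of independent $\mathrm{Gamma}(-\sigma,c)$ variables.
- For $\sigma=0$, it is $\mathrm{Gamma}(\kappa,c)$.
- For $\sigma>0$, its Laplace transform is $\exp(-\kappa[(\vartheta+c)^\sigma-c^\sigma]/\sigma)$. One draws positive stable variables $T$ with Laplace transform $\exp(-\kappa\vartheta^\sigma/\sigma)$ (Kanter, 1975), accepts each with probability $e^{-cT}$, and returns the first accepted value. Devroye (2009) gives a faster method.

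### 2.2 Generalised gamma-Pareto subordinator

#### 2.2.1 Representation

**Proposition 2.** *Identity (2) holds for all $\eta,c,\tau>0$ and $\sigma<1$.*

**Proof.** The density of $G$ is $c^{1-\sigma}g^{-\sigma}e^{-cg}/\Gamma(1-\sigma)$. Hence
$$
\mathbb E\big[(w/G)^{-\sigma}\mathbf 1_{G\ge w}\big]=\frac{(cw)^{-\sigma}e^{-cw}}{\Gamma(1-\sigma)},\tag{3}
$$
$$
\mathbb E\big[(w/G)^{-\tau}\mathbf 1_{G<w}\big]=\frac{(cw)^{-\tau}\gamma(\tau-\sigma+1,cw)}{\Gamma(1-\sigma)}.\tag{4}
$$
These are the two terms of $w\rho(w)/\eta$ in (1). ∎

Substituting $w=uG$ gives, for measurable $f\ge0$,
$$
\int_0^\infty f(w)\rho(w)dw=\eta\int_0^\infty\mathbb E[f(uG)]\,b(u)\frac{du}u.\tag{5}
$$
So the jumps of $Z$ are points with intensity $\eta b(u)/u$, each multiplied by an independent copy of $G$. Since $\min(1,uG)\le(1+G)\min(1,u)$, we also get
$$
I:=\int_0^\infty\min(1,w)\rho(w)dw\le\eta(1+\mathbb EG)\Big(\frac1{1-\sigma}+\frac1\tau\Big)<\infty,\tag{6}
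$$
so $Z$ is well defined.

#### 2.2.2 Properties

**Self-decomposability.**

**Proposition 3.** *If $\sigma\ge0$, then $Z_t$ is self-decomposable.*

**Proof.** Let $a\in(0,1)$. As $b$ is non-increasing, the Lévy intensity of $aZ$ satisfies
$$
\frac1a\rho\Big(\frac wa\Big)=\frac\eta w\,\mathbb E\Big[b\Big(\frac w{aG}\Big)\Big]\le\frac\eta w\,\mathbb E\Big[b\Big(\frac wG\Big)\Big]=\rho(w).\tag{7}
$$
The difference between the two sides lies between $0$ and $\rho$. It is therefore the intensity of a driftless subordinator $Z^{(a)}$, which we take independent of $Z$. Adding intensities gives $Z_t\overset d=aZ_t+Z^{(a)}_t$. ∎

For the converse, let $\sigma<0$. By (5), $\int\rho=\eta(1/\tau-1/\sigma)$ is finite. So $W=Z_t$ is compound Poisson with a jump density, and its only atom is at $0$, with mass $q\in(0,1)$. Suppose that $W\overset d=aW+R$ with $R$ independent of $W$. Conditioning on $R$ gives $q=q\Pr(R=0)$, so $R=0$ almost surely. Then $W\overset d=a^nW\to0$, which contradicts $q<1$.

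**Simulation of the increments.** Cut the integral in (5) at $u=1$. By (3), the part $u\le1$ is the generalised gamma intensity with $\kappa=\eta c^{-\sigma}$. On $u>1$, the measure $\eta b(u)du/u$ is $\eta/\tau$ times the $\mathrm{Pareto}(\tau,1)$ law. Hence, for every $\sigma<1$,
$$
Z_t\overset d=Y+\sum_{j=1}^KU_jG_j,\tag{8}
$$
where $Y\sim\mathrm{GG}(t\eta c^{-\sigma},\sigma,c)$, $K\sim\mathrm{Poisson}(t\eta/\tau)$, $U_j\sim\mathrm{Pareto}(\tau,1)$ and $G_j\sim\mathrm{Gamma}(1-\sigma,c)$ are all independent.

**Scale parameters.** In (5), $\eta$ multiplies the rate of the jumps. The parameter $c$ enters only through $G$, which is a $\mathrm{Gamma}(1-\sigma,1)$ variable divided by $c$. This is (iii) for $Z$.

**Tail Lévy intensity.** Put $\bar\rho(x)=\int_x^\infty\rho(w)dw$. By (5), $\bar\rho(x)=\eta\,\mathbb E[\bar b(x/G)]$, where
$$
\bar b(x)=\int_x^\infty b(u)\frac{du}u=\begin{cases}1/\tau+(x^{-\sigma}-1)/\sigma,&x\le1,\\ x^{-\tau}/\tau,&x>1.\end{cases}
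$$
When $\sigma=0$, read $(x^{-\sigma}-1)/\sigma$ as $\log(1/x)$. The next lemma handles both ends of the Lévy measure, for both $Z$ and $X$.

**Lemma 4.** *Let $p=\max(\sigma,\tau)$, and let $M>0$ be a random variable with $\mathbb EM^p<\infty$. Then $\mathbb E[\bar b(x/M)]/\bar b(x)$ tends to $\mathbb EM^\tau$ as $x\to\infty$, and to $\mathbb EM^\alpha$ as $x\to0$.*

**Proof.** For fixed $s>0$, the formula for $\bar b$ shows that $\bar b(x/s)/\bar b(x)$ tends to $s^\tau$ and $s^\alpha$ respectively. If $s\le1$, this ratio is at most $1$. If $s>1$, it is at most $s^p$: the function $u^pb(u)$ is non-decreasing, so $b(u/s)\le s^pb(u)$, and we integrate against $du/u$ over $(x,\infty)$. Dominated convergence applies, with bound $1+M^p$. ∎

Take $M=G$, for which $\mathbb EG^r=\Gamma(1-\sigma+r)/(c^r\Gamma(1-\sigma))$. We obtain
$$
\bar\rho(x)\overset{x\to\infty}\sim Cx^{-\tau},\qquad \bar\rho(x)\overset{x\to0}\sim\begin{cases}\dfrac{\eta\,x^{-\sigma}}{\sigma c^\sigma\Gamma(1-\sigma)},&\sigma>0,\\[2mm] \eta\log(1/x),&\sigma=0,\\ \eta(1/\tau-1/\sigma),&\sigma<0.\end{cases}\tag{9}
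$$

**Activity of the jumps and BG index.** By (9), the total jump rate $\bar\rho(0+)$ is finite exactly when $\sigma<0$. For $r>0$,
$$
\int_0^\infty\min(1,w^r)\rho(w)dw=r\int_0^1x^{r-1}\bar\rho(x)dx,\tag{10}
$$
which is finite exactly when $r>\alpha$. By Campbell's theorem, the BG index of $Z$ is $\alpha$.

**Heavy tails and power-law behaviour.** Fix $\delta\in(0,1)$. For $x\ge1$, let $y=x^{2/3}$ and let $S$ be the sum of the jumps in $[0,t]$ of size at most $y$. For $w\le y$ we have $e^{w/y}-1\le2w/y\le2\min(1,w)$. Campbell's theorem and (6) then give $\mathbb Ee^{S/y}\le e^{2tI}$.

If some jump in $[0,t]$ exceeds $x$, then $Z_t>x$. Conversely, if $Z_t>x$, then one jump exceeds $(1-\delta)x$, or two jumps exceed $y$, or $S>\delta x$. Using Markov's inequality for the last event,
$$
1-e^{-t\bar\rho(x)}\le\Pr(Z_t>x)\le t\bar\rho((1-\delta)x)+(t\bar\rho(y))^2+e^{2tI-\delta x^{1/3}}.\tag{11}
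$$
By (9), the last two terms are $O(x^{-4\tau/3})$. Multiply by $x^\tau$, let $x\to\infty$, and then let $\delta\to0$. This gives $\Pr(Z_t>x)\sim tCx^{-\tau}$.

**Moments.** It follows that, for $r>0$, $\mathbb EZ_t^r$ is finite exactly when $r<\tau$. For $\tau>1$, (5) gives
$$
\mathbb EZ_t=t\eta\,\mathbb E[G]\Big(\frac1{1-\sigma}+\frac1{\tau-1}\Big)=\frac{t\eta(\tau-\sigma)}{c(\tau-1)}.
$$

### 2.3 Normal GGP process

#### 2.3.1 Representation

Conditioning on $Z_t$ shows that
$$
X_t\overset d=\sqrt{Z_t}\,\epsilon.\tag{12}
$$
By the subordination formula (Sato, 1999, Theorem 30.1), $X$ is a Lévy process without Gaussian part, with Lévy measure $\nu(A)=\int_0^\infty\Pr(\sqrt w\,\epsilon\in A)\rho(w)dw$. By (5),
$$
\bar\nu(x):=\nu(\{s:|s|>x\})=\eta\,\mathbb E\Big[\bar b\Big(\frac{x^2}{G\epsilon^2}\Big)\Big].\tag{13}
$$

#### 2.3.2 Properties

**Self-decomposability.** Let $\sigma\ge0$ and $a\in(0,1)$. Proposition 3, applied with $a^2$, gives
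$$
X_t\overset d=\sqrt{a^2Z_t+Z_t^{(a^2)}}\;\epsilon\overset d=a\sqrt{Z_t}\,\epsilon+\sqrt{Z_t^{(a^2)}}\,\epsilon'.
$$
The second equality holds conditionally on the two subordinators, because variances of independent normals add. The two summands are independent, and the first has the law of $aX_t$.

If $\sigma<0$, then by (12) the only atom of $X_t$ is at $0$, with mass $q\in(0,1)$. The argument following Proposition 3 applies to $W=X_t$.

**Simulation and scale parameters.** Equations (8) and (12) give an exact sampler for $X_t$. Property (iii) for $X$ follows from that for $Z$ by Brownian scaling.

**Activity of the jumps and BG index.** Apply Lemma 4 to (13) with $M=G\epsilon^2$. Since $\mathbb EM^r=m_r\mathbb EG^r$,
$$
\bar\nu(x)\overset{x\to0}\sim m_\alpha\,\bar\rho(x^2),\qquad\bar\nu(x)\overset{x\to\infty}\sim m_\tau\,\bar\rho(x^2).\tag{14}
$$
So $\nu$ is finite exactly when $\sigma<0$. As in (10), for $r>0$ the integral $\int\min(1,|s|^r)\nu(ds)$ is finite exactly when $r>2\alpha$. The BG index of $X$ is therefore $2\alpha$.

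A Lévy process without Gaussian part has bounded variation on compact intervals if and only if this integral is finite for $r=1$ (Sato, 1999, Theorem 21.9). Here that means $\sigma<1/2$.

**Heavy tails and moments.** The function $H(z)=z^\tau\Pr(Z_t>z)$ is at most $z^\tau$ and tends to $tC$ at infinity, so it is bounded. By (12) and dominated convergence, as $x\to\infty$,
$$
x^{2\tau}\Pr(|X_t|>x)=\mathbb E\big[|\epsilon|^{2\tau}H(x^2/\epsilon^2)\big]\longrightarrow tCm_\tau.
$$
Finally, $\mathbb EX_t^2=\mathbb EZ_t$ is finite exactly when $\tau>1$. This completes the proof of Theorem 1. ∎

### 2.4 Generalisations

Ayed et al. (2024, Section 2.4) also consider intensities of the form
$$
\rho_h(w)=\frac{\eta\,w^{-1-\sigma}}{c^\sigma\Gamma(1-\sigma)}\Big(h(1)e^{-cw}+cw\int_0^1v^{1-\sigma}h(v)e^{-cvw}dv\Big),
$$
where $h:(0,1]\to(0,\infty)$ is integrable. They obtain self-decomposability when $\tau>\sigma\ge0$, $h$ is differentiable, $h(v)\sim v^{\tau-1}$ at $0$, and $v^{1-\sigma}h(v)$ is increasing. The proof above needs less.

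**Proposition 5.** *Suppose that $\sigma\ge0$, $h$ is integrable and $vh(v)$ is non-decreasing. Then the driftless subordinator with intensity $\rho_h$ has self-decomposable increments.*

**Proof.** Set $b_h(u)=h(1)u^{-\sigma}$ for $u\le1$ and $b_h(u)=h(1/u)/u$ for $u>1$. Then $w\rho_h(w)=\eta\,\mathbb E[b_h(w/G)]$, by (3) on $\{G\ge w\}$ and the substitution $g=vw$ on $\{G<w\}$. As $\int_1^\infty b_h(u)du/u=\int_0^1h$, the bound (6) holds with $h(1)/(1-\sigma)+\int_0^1 h$ as its last factor. The function $b_h$ is non-increasing, so the proof of Proposition 3 applies. ∎

### 2.5 Comparison to earlier proofs and discussion

**Comparison to Ayed et al.** Table 1 lists the tools used for each property.

| Property | Ayed et al. (2024) | This paper |
|---|---|---|
| $Z_t$ self-decomposable | Case $\tau>\sigma$: incomplete gamma recurrence and a Laplace integral. Case $\tau\le\sigma$: a derivative. Then Lévy's criterion | Inequality (7) |
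| $X_t$ self-decomposable | Sato (2001, Theorem 1) | Normal variances add |
| Exact sampler | Generalised BFRY laws and a shift of parameters | Cut $b$ at $1$ |
| Asymptotics of $\bar\rho$ | Quoted from Ayed et al. (2019), where $\tau>\sigma$ | Lemma 4 |
| Asymptotics of $\bar\nu$ | A transfer result based on Karamata's Abelian theorem | Lemma 4 |
| Tail of $Z_t$ | Bingham et al. (1989, Theorem 8.2.1) | Inequality (11) |

*Table 1: Ingredients of the two proofs.*

The original proof of self-decomposability is already short. It can be shortened further with the same authors' formula for the background driving intensity $-(w\rho(w))'$, which is non-negative for $\sigma\ge0$. That route still requires differentiating (1) and finding a cancellation, whereas (2) exhibits $w\rho(w)$ directly as an average of non-increasing functions. The larger saving is that the same identity also proves the rest of the theorem.

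The sampler (8) is theirs, as is the reading of (4) as a gamma-Pareto product. The step added here is to write the other term, (3), with the *same* gamma variable, so that the two power laws meet at $u=1$. The scaling construction of Ayed et al. (2019) instead multiplies generalised gamma jumps by Pareto variables. It carries a factor $\tau-\sigma$, and so exists only for $\tau>\sigma$.

We bypass the general Abelian-Tauberian proposition in their appendix. We do not revisit their side remarks on small-time limits, lower tails and fractional Brownian motion.

**A correction of constants.** In arXiv:2006.10968, the asymptotics of $\bar\nu$ and of $\Pr(|X_t|>x)$ have $2m_\alpha$ and $2m_\tau$ where we have $m_\alpha$ and $m_\tau$. The case $\sigma<0$ provides a check. There $X$ and $Z$ jump at the same times, so $\bar\nu(0+)=\bar\rho(0+)<\infty$, in agreement with (14) and $m_0=1$. The exponents are unaffected.

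**Layered stable processes and random scaling.** For $\sigma>0$, the intensity $b(u)/u$ is the basic layered stable intensity of Houdré and Kawai (2007, Example 2.2), who note that it gives a self-decomposable law. Multiplying jumps by independent variables is an Upsilon transformation in the sense of Barndorff-Nielsen et al. (2008). Transformations with gamma-type kernels are known to be linked to tempered stable laws (Grabchak, 2015). Proposition 2 identifies the GGP process as such a transform of the layered stable subordinator. We have not found this identification in the literature.

**Classical arguments.** The remaining steps use familiar ideas, written out above so that the proof is self-contained.

- Subtracting intensities in Proposition 3 is the easy half of Lévy's characterisation of self-decomposable laws (Sato, 1999, Section 15).
- The passage of self-decomposability to normal variance mixtures is well known (Halgreen, 1979; Sato, 2001).
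- Inequality (11) is the usual single-big-jump argument. Embrechts et al. (1979) prove the general tail equivalence.
- The dominated convergence arguments for products follow Breiman (1965).
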